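\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\gcc}{\texttt{GCC}}
\newcommand{\enc}{u_{\mathrm{enc}}}
\newcommand{\dec}{u_{\mathrm{dec}}}
\newcommand{\ldec}{\mathcal{L}_{\mathrm{dec}}}
\newcommand{\lamd}{\lambda_{\mathrm{d}}}
\newcommand{\Renc}{R_{\mathrm{e}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dmax}{\bar{\delta}}
\newcommand{\dmin}{\underline{\delta}}

\begin{document}

\title{An Elementary Error Analysis for General Coded Computing: The Straggler Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
General Coded Computing (\gcc{}) uses smoothing splines to approximate a nonlinear computation when some of its $N$ workers fail to respond. Moradi, Tahmasebi, and Maddah-Ali proved a non-asymptotic bound on its error. For standard design points, they deduced the rate $\mathcal{O}((S+1)^3N^{-3})$ with at most $S$ stragglers, and the rate $\mathcal{O}(\log_{1/p}^3(N)N^{-3})$ when workers straggle independently with probability $p$. Their analysis relies on Ragozin's spline estimates, Sobolev interpolation inequalities, and the extreme-value theory of long runs.

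We give a short proof that uses none of these tools. The pigeonhole principle supplies two responding workers near the target point at which the decoder is accurate, and we compare the decoding error with its chord through those two points. This recovers the non-asymptotic bound for every design and every smoothing parameter, with an explicit constant, and both rates follow. Since the argument is local, it also removes the logarithm: with an interpolating encoder, the expected loss under independent straggling is $\mathcal{O}(N^{-3})$.
\end{abstract}

\section{Introduction}

A computation that is spread over many workers can be held up by a few slow ones, called \emph{stragglers}. Coded computing gives the workers redundant combinations of the inputs, so that the master node need not wait for all of them. For polynomial tasks, sufficiently many responses determine the answer exactly~\cite{lcc}. For more general tasks, rational interpolation~\cite{bacc} and cubic spline interpolation~\cite{bscc} provide approximate answers.

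General Coded Computing (\gcc{}), developed by Moradi, Tahmasebi, and Maddah-Ali~\cite{letcc,gcc}, uses smoothing splines for both encoding and decoding. Its central guarantee is a non-asymptotic bound on the decoding error~\cite[Theorem~2]{gcc}, from which the encoder design and the convergence rates are derived. Independent stragglers were considered earlier in~\cite{prob}, and adversarial workers are treated in~\cite{adv}.

The proofs in~\cite{prob,gcc} control the decoding error on the whole domain at once. In~\cite{gcc}, each coordinate of the error is shown to have a zero, which yields a Poincar\'e inequality. A Gagliardo--Nirenberg inequality then bounds the supremum of the error through the $L^2$ norms of the error and its derivative. The main step, estimating these two norms, is quoted from Ragozin~\cite[Theorem~4.10]{ragozin}. For independent stragglers, the analysis also invokes the distribution theory of the longest run~\cite{gordon}.

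The loss, however, involves the error only at $K$ prescribed points, and we estimate it directly at each of them. The definition of the decoder bounds both the curvature of the error and the sum of its squares over the responding workers. Among $j$ disjoint pairs of nearby responding workers, one pair carries at most a $1/j$ share of this sum. The chord through that pair then controls the error at the target point.

Several ingredients have a history. Comparing a smoothing spline with the sampled function, and then passing from sampled values to all values, is the classical approach to spline error bounds~\cite{ragozin,wendland,arcangeli}. Estimates that perform the second step are called sampling inequalities~\cite{survey}, and our chord estimate is their textbook two-node case. Hanke and Scherzer~\cite{hanke} gave an elementary analysis of cubic smoothing splines for numerical differentiation. The principle that local distances, in place of the largest gap, save a logarithm is known for recovery from random samples~\cite{kohler,ks,kns}. The loss decomposition, the chain-rule estimate, and the comparison of the encoder with an interpolant follow~\cite{gcc} and are proved again here.

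Our contributions are the following.
\begin{itemize}
\item \textbf{An elementary proof of the decoder bound:} We prove \cite[Theorem~2]{gcc} under its original hypotheses, with the constant $512$. The proof needs only calculus and the pigeonhole principle, and quotes no spline estimate or sampling inequality.
\item \textbf{The encoder bound and both rates:} The same chord estimate controls the encoder, without spline bases or normal equations. We thereby obtain the remaining guarantees, \cite[Theorems~3--6 and Corollaries~1--2]{gcc}.
\item \textbf{No logarithmic loss for independent stragglers:} The error at a point is bounded in terms of the waiting time for two nearby responses. This removes the factor $\log_{1/p}^3(N)$ from the expected decoding loss.
\end{itemize}

Section~\ref{sec:form} describes the model, and Section~\ref{sec:prelim} records two basic facts. The results are stated in Sections~\ref{sec:worst} and~\ref{sec:prob} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} concludes. Two calculus lemmas are verified in Appendix~\ref{app:lemmas}.

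\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$ and $\Omega=[-1,1]$. The Euclidean norm is $\|\cdot\|$, and $\|u\|_{L^2}^2=\int_\Omega\|u(t)\|^2dt$. The Sobolev space $\mathcal{H}^2$ consists of the continuously differentiable vector-valued functions $u$ on $\Omega$ with $u'$ absolutely continuous and $u''\in L^2$. Its norm is given by $\|u\|_{\mathcal{H}^2}^2=\|u\|_{L^2}^2+\|u'\|_{L^2}^2+\|u''\|_{L^2}^2$. In asymptotic statements, the target function, the inputs, the encoder design points, and $p$ are fixed.

\section{Problem Formulation}\label{sec:form}

A master node with $N\ge2$ workers wants the values of $f:\mathbb{R}^d\to\mathbb{R}^m$ at $\mathbf{x}_1,\ldots,\mathbf{x}_K$. As in~\cite{gcc}, each component $f_i$ is twice differentiable, with $\|\nabla f_i\|\le q_i$ and $\|D^2f_i\|_{\mathrm{op}}\le\mu_i$ on $\mathbb{R}^d$. Put $q=(\sum_iq_i^2)^{1/2}$ and $\mu=(\sum_i\mu_i^2)^{1/2}$. We take $q>0$, since otherwise $f$ is constant.

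\subsection{General Coded Computing (\gcc{})}
Fix encoder design points $\alpha_1<\cdots<\alpha_K$ and decoder design points $\beta_1<\cdots<\beta_N$ in $\Omega$. The scheme has three stages.
\begin{enumerate}
\item \emph{Encoding:} The master chooses a curve $\enc\in\mathcal{H}^2$ in $\mathbb{R}^d$ and sends $\enc(\beta_v)$ to worker $v$.
\item \emph{Computation:} The workers $v$ in a set $\F\subseteq[N]$ respond with $f(\enc(\beta_v))$. The others straggle.
\item \emph{Decoding:} The master fits a curve $\dec\in\mathcal{H}^2$ in $\mathbb{R}^m$ to the responses and reports $\dec(\alpha_k)$ as its estimate of $f(\mathbf{x}_k)$.
\end{enumerate}
The end-to-end loss, the decoding loss, and the fitting error of an encoder $u$ are
\begin{gather*}
\mathcal{L}(\F)=\frac1K\sum_{k=1}^K\|\dec(\alpha_k)-f(\mathbf{x}_k)\|^2,\qquad
\ldec(\F)=\frac2K\sum_{k=1}^K\|\dec(\alpha_k)-f(\enc(\alpha_k))\|^2,\\
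\mathcal{E}(u)=\frac1K\sum_{k=1}^K\|u(\alpha_k)-\mathbf{x}_k\|^2.
\end{gather*}
Since $f$ is $q$-Lipschitz and $\|\mathbf{a}+\mathbf{b}\|^2\le2\|\mathbf{a}\|^2+2\|\mathbf{b}\|^2$,
\begin{equation}\label{eq:split}
\mathcal{L}(\F)\le2q^2\mathcal{E}(\enc)+\ldec(\F).
\end{equation}

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Spacing]
For a finite set $\mathcal{T}\subset\Omega$, let $\dmax_{\mathcal{T}}$ be the largest gap between consecutive points of $\mathcal{T}\cup\{-1,1\}$. For $\bm{\beta}=\{\beta_1,\ldots,\beta_N\}$, we write $\dmax=\dmax_{\bm{\beta}}$ and $\dmin=\min_{v<N}(\beta_{v+1}-\beta_v)$.
\end{definition}

Let $x\in\Omega$ and $1\le j\le|\mathcal{T}|$. The $j$ points of $\mathcal{T}$ nearest to $x$, with ties broken arbitrarily, are consecutive in $\mathcal{T}$. The nearest is within $\dmax_{\mathcal{T}}$ of $x$. Hence
\begin{equation}\label{eq:near}
\text{$x$ and its $j$ nearest points in $\mathcal{T}$ span an interval of length at most $j\dmax_{\mathcal{T}}$.}
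\end{equation}

\begin{definition}[Smoothing spline~\cite{wahba}]\label{def:spline}
Given data $(t_i,\mathbf{y}_i)$ at $n\ge2$ distinct points of $\Omega$, the smoothing spline with parameter $\lambda>0$ is the minimizer over $\mathcal{H}^2$ of
\[
\frac1n\sum_{i=1}^n\|u(t_i)-\mathbf{y}_i\|^2+\lambda\|u''\|_{L^2}^2.
\]
For $\lambda=0$, it is the interpolant that minimizes $\|u''\|_{L^2}$. For $n\le1$, where the minimizer is not unique, we take the constant $\mathbf{y}_1$ if $n=1$ and the zero function if $n=0$.
\end{definition}

Suppose that $\mathbf{y}_i=g(t_i)$ for some $g\in\mathcal{H}^2$. Then $g$ competes in the minimization and has no fitting error. For every $\lambda\ge0$, the smoothing spline $s$ therefore satisfies
\begin{equation}\label{eq:compare}
\sum_{i=1}^n\|s(t_i)-g(t_i)\|^2\le n\lambda\|g''\|_{L^2}^2,
\qquad
\|s''\|_{L^2}\le\|g''\|_{L^2}.
\end{equation}

\section{Worst-Case Straggler Setting}\label{sec:worst}

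Throughout this section, $\F$ is any set with $|\F|\ge N-S$, where $0\le S<N$.

\subsection{Code Design}

\subsubsection{Decoder Design}
The decoder of~\cite{gcc} is the smoothing spline of the data $\{(\beta_v,f(\enc(\beta_v)))\}_{v\in\F}$ with parameter $\lamd\ge0$. All losses below refer to this decoder. Let $R_\F$ be the largest number of consecutive indices in $[N]\setminus\F$, and define
\begin{gather*}
A_r=(r+1)^4\dmax^4+N\lamd(r+1)^3\frac{\dmax^3}{\dmin^2},
\qquad
W(A)=A^{3/4}\Big(1+\frac{A}{16}\Big)^{1/4},\\
\kappa=\max\{\mu^2,q^2\},\qquad \psi(t)=t+4t^2,\qquad
\Psi=\kappa\,\psi\big(\|\enc\|_{\mathcal{H}^2}^2\big).
\end{gather*}

\begin{theorem}[Non-asymptotic decoder bound]\label{th:main}
For every $\enc\in\mathcal{H}^2$, every $\lamd\ge0$, and every nonempty $\F\subseteq[N]$,
\begin{equation}\label{eq:main}
\ldec(\F)\le512\,W(A_{R_\F})\,\Psi.
\end{equation}
In particular, $\max_{|\F|\ge N-S}\ldec(\F)\le512\,W(A_S)\,\Psi$.
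\end{theorem}

The second assertion gives \cite[Theorem~2]{gcc} with $C_1=512$.

\begin{remark}\label{rem:inf}
The results of~\cite{gcc} are displayed with an infimum over all $\dec\in\mathcal{H}^2$. Read literally, that infimum is zero, because an unrestricted curve can take any values at the $\alpha_k$. The substance of those results is the bound for the spline decoder, which is what the proofs in~\cite{gcc} address and what we prove.
\end{remark}

\subsubsection{Encoder Design}
Two encoders are considered in~\cite{gcc}. The \emph{nonlinear encoder} $u^*$ minimizes $\mathcal{E}(u)+\eta\,\psi(\|u\|_{\mathcal{H}^2}^2)$, where $\eta>0$. The \emph{efficient encoder} $u^\dagger$ is the smoothing spline of $\{(\alpha_k,\mathbf{x}_k)\}_{k=1}^K$ with parameter $\eta\ge0$. Put $\Gamma_{S,N}=256\,\kappa\,W(A_S)/q^2$.

\begin{theorem}[Encoder bound]\label{th:enc}
There is $\Renc>0$, depending only on the $\alpha_k$ and the $\mathbf{x}_k$, such that either encoder satisfies, for all admissible $\eta$,
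\begin{equation}\label{eq:enc}
\|\enc\|_{\mathcal{H}^2}^2\le\Renc,\qquad \mathcal{E}(\enc)\le\eta\,\psi(\Renc).
\end{equation}
Moreover, for $\enc=u^\dagger$ with $\eta=(1+4\Renc)\Gamma_{S,N}$,
\begin{equation}\label{eq:surrogate}
\max_{|\F|\ge N-S}\mathcal{L}(\F)\le2q^2\big[\mathcal{E}(u^\dagger)+\eta\Renc\big].
\end{equation}
\end{theorem}

This implies \cite[Theorem~3]{gcc}, where the bracket contains the additional term $\eta\|(u^\dagger)''\|_{L^2}^2$. We refer to the choices of~\cite{gcc}, namely $\eta=\Gamma_{S,N}$ for $u^*$ and $\eta=(1+4\Renc)\Gamma_{S,N}$ for $u^\dagger$, as the \emph{prescribed parameters}.

\subsection{Asymptotic Analysis}
The rates in~\cite{gcc} are stated under the following conditions.

\begin{assumption}\label{ass}
For constants $B_1,B_2,\gamma_2>0$ and $\gamma_1\ge0$,
\[
\dmax/\dmin\le B_1N^{\gamma_1},\qquad
\dmax\le B_2N^{-\gamma_2},\qquad
\lamd\le N^{-(2\gamma_1+3\gamma_2+1)}.
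\]
\end{assumption}

Equidistant and Chebyshev points both have $\gamma_2=1$.

\begin{corollary}[Worst-case rate]\label{cor:worst}
Let Assumption~\ref{ass} hold, and put $\rho_S=(S+1)N^{-\gamma_2}$. For a constant $C_2$ depending only on $B_1$ and $B_2$, every encoder satisfies
\begin{equation}\label{eq:worst}
\max_{|\F|\ge N-S}\ldec(\F)\le C_2\,\rho_S^3(1+\rho_S^4)^{1/4}\,\Psi.
\end{equation}
If $S=o(N^{\gamma_2})$, then $u^*$ and $u^\dagger$, with the prescribed parameters, both give
\[
\max_{|\F|\ge N-S}\mathcal{L}(\F)=\mathcal{O}\big((S+1)^3N^{-3\gamma_2}\big).
\]
\end{corollary}

These are the bounds of \cite[Theorem~4 and Corollary~1]{gcc}.

\section{Probabilistic Straggler Setting}\label{sec:prob}

Now let the workers straggle independently, each with probability $p\in(0,1)$.

\subsection{Code Design}
The decoder is unchanged. Taking expectations in \eqref{eq:main} gives the bound of \cite[Theorem~5]{gcc}:
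\begin{equation}\label{eq:probnon}
\mathbb{E}\big[\ldec(\F)\mathbf{1}_{\F\ne\emptyset}\big]\le512\,\mathbb{E}\big[W(A_{R_\F})\big]\,\Psi.
\end{equation}
In the prescribed parameters, $\Gamma_{S,N}$ is now replaced by $\Gamma_{p,N}=256\,\kappa\,\mathbb{E}[W(A_{R_\F})]/q^2$.

\begin{remark}
The proof in~\cite{gcc} treats $|\F|\ge2$, and the empty set contributes nothing to the infimum formulation of Remark~\ref{rem:inf}. For an actual decoder, the indicator in \eqref{eq:probnon} is necessary: without any response, a constant added to $f$ cannot be detected, and it changes neither $q$ nor $\mu$. The end-to-end bound in Corollary~\ref{cor:prob} does include the event $\F=\emptyset$.
\end{remark}

\subsection{Asymptotic Analysis}

\begin{theorem}[Expected decoding loss]\label{th:prob}
Under Assumption~\ref{ass}, for every encoder and every $N\ge2$,
\[
\mathbb{E}\big[\ldec(\F)\mathbf{1}_{\F\ne\emptyset}\big]
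\le\frac{384\,(B_1^2+2B_2^3)}{(1-p)^3N^{3\gamma_2}}\,\Psi.
\]
\end{theorem}

This strengthens \cite[Theorem~6]{gcc}, which is stated for large $N$ and has the unbounded factor $\log_{1/p}^3((1-p)N)$ in place of $(1-p)^{-3}$.

\begin{corollary}[Probabilistic rate]\label{cor:prob}
Under Assumption~\ref{ass}, both $u^*$ and $u^\dagger$ give
\[
\mathbb{E}[\mathcal{L}(\F)]=\mathcal{O}\big(\eta+N^{-3\gamma_2}\big).
\]
With the prescribed parameters, this is $\mathcal{O}(\log_{1/p}^3(N)N^{-3\gamma_2})$.
\end{corollary}

The last assertion gives \cite[Corollary~2]{gcc}. Any choice $\eta=\mathcal{O}(N^{-3\gamma_2})$, such as the interpolating encoder with $\eta=0$, gives the faster rate $\mathcal{O}(N^{-3\gamma_2})$.

\section{Proofs of the Main Results}\label{sec:proofs}

We use two calculus estimates, both proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Chord estimate]\label{lem:chord}
Let $h\in\mathcal{H}^2$, let $I\subseteq\Omega$ be an interval of length at most $L$, and let $a<b$ lie in $I$. Then for all $x\in I$,
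\[
\max\Big\{\frac{\|h(x)\|}{L},\ \|h'(x)\|\Big\}
\le\frac{\|h(a)\|+\|h(b)\|}{b-a}+\sqrt{L}\,\|h''\|_{L^2}.
\]
\end{lemma}

\begin{lemma}[Chain rule]\label{lem:chain}
The function $g=f\circ\enc$ belongs to $\mathcal{H}^2$, and $\|g'\|_{L^2}^2\le\Psi$ and $\|g''\|_{L^2}^2\le2\Psi$.
\end{lemma}

\subsection{Proof of Theorem~\ref{th:main}}

Let $g=f\circ\enc$, $h=\dec-g$, and $n=|\F|$. Call $\beta_v$ \emph{available} if $v\in\F$. By \eqref{eq:compare} and Lemma~\ref{lem:chain},
\begin{equation}\label{eq:budget}
\sum_{v\in\F}\|h(\beta_v)\|^2\le2N\lamd\Psi,
\qquad
\|h''\|_{L^2}^2\le4\|g''\|_{L^2}^2\le8\Psi.
\end{equation}

\emph{Step 1: choose a pair.} Fix $x\in\Omega$. Suppose that an interval of length at most $L$ contains $x$ and $2j$ available points $t_1<\cdots<t_{2j}$. The $j$ pairs $(t_i,t_{i+j})$, $i\in[j]$, are disjoint. By \eqref{eq:budget}, one of them, say $(a,b)$, satisfies
\[
\|h(a)\|^2+\|h(b)\|^2\le\frac{2N\lamd\Psi}{j},\qquad b-a\ge j\dmin.
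\]
Squaring the bound of Lemma~\ref{lem:chord} gives
\begin{equation}\label{eq:local}
\|h(x)\|^2
\le4L^2\,\frac{\|h(a)\|^2+\|h(b)\|^2}{(b-a)^2}+2L^3\|h''\|_{L^2}^2
\le\Big(\frac{8N\lamd L^2}{j^3\dmin^2}+16L^3\Big)\Psi.
\end{equation}

\emph{Step 2: choose the number of pairs.} Put
\[
\Delta=(R_\F+1)\dmax,\qquad A=A_{R_\F}=\Delta^4+N\lamd\Delta^3/\dmin^2.
\]
The available points cut $\Omega$ into $n+1$ pieces, each of length at most $\Delta$. In particular, $(n+1)\Delta\ge2$.

Assume first that $n\ge2$. By \eqref{eq:near} applied to the available points, \eqref{eq:local} holds with $L=2j\Delta$ for each integer $1\le j\le n/2$. Writing $\ell=j\Delta$, we obtain
\begin{equation}\label{eq:balance}
\|h(x)\|^2\le\big(32A/\ell+128\,\ell^3\big)\Psi.
\end{equation}
Take $j=\min\{\lfloor A^{1/4}/\Delta\rfloor,\lfloor n/2\rfloor\}$, which is at least $1$ because $A\ge\Delta^4$. We have $\lfloor y\rfloor\ge y/2$ for $y\ge1$, and $\lfloor n/2\rfloor\Delta\ge(n+1)\Delta/4\ge1/2$. Therefore
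\[
\tfrac12\min\{A^{1/4},1\}\le\ell\le A^{1/4}.
\]
It follows that $\ell^3\le W(A)$ and $A/\ell\le2A^{3/4}\max\{1,A\}^{1/4}\le4W(A)$. Thus \eqref{eq:balance} yields $\|h(x)\|^2\le256\,W(A)\Psi$.

If $n=1$, the decoder is a constant equal to one value of $g$, so
\begin{equation}\label{eq:one}
\|h(x)\|^2\le\Big(\int_\Omega\|g'\|\Big)^2\le2\Psi.
\end{equation}
In this case $\Delta\ge1$, hence $W(A)\ge1$, and again $\|h(x)\|^2\le256\,W(A)\Psi$.

Since $\ldec(\F)=\frac2K\sum_k\|h(\alpha_k)\|^2$, this proves \eqref{eq:main}. The second assertion follows because $R_\F\le S$ and $W(A_r)$ increases with $r$. \qed

\subsection{Proof of Theorem~\ref{th:enc}}

Let $P$ be the polynomial of degree less than $K$ with $P(\alpha_k)=\mathbf{x}_k$ for all $k$. Comparing $u^*$ with $P$, and applying \eqref{eq:compare} to $u^\dagger$ with $g=P$, we get
\[
\mathcal{E}(u^*)\le\eta\,\psi(\|P\|_{\mathcal{H}^2}^2),\quad
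\|u^*\|_{\mathcal{H}^2}\le\|P\|_{\mathcal{H}^2},\qquad
\mathcal{E}(u^\dagger)\le\eta\|P''\|_{L^2}^2,\quad
\|(u^\dagger)''\|_{L^2}\le\|P''\|_{L^2}.
\]
It remains to bound $u^\dagger$ and its first derivative. Put $X=(\sum_k\|\mathbf{x}_k\|^2)^{1/2}$. We have $K\mathcal{E}(u^\dagger)\le X^2$, by comparison with the zero function if $\eta>0$ and by interpolation if $\eta=0$. Hence $\|u^\dagger(\alpha_k)\|\le2X$ for all $k$. For $K\ge2$, Lemma~\ref{lem:chord} with $I=\Omega$ shows that for all $x\in\Omega$,
\[
\max\big\{\tfrac12\|u^\dagger(x)\|,\ \|(u^\dagger)'(x)\|\big\}\le D:=\frac{4X}{\alpha_K-\alpha_1}+\sqrt2\,\|P''\|_{L^2}.
\]
Consequently, $\|u^\dagger\|_{\mathcal{H}^2}^2\le8D^2+2D^2+D^2=11D^2$. For $K=1$ we have $u^\dagger=P$, and we set $D=0$. In both cases \eqref{eq:enc} holds with $\Renc=1+\|P\|_{\mathcal{H}^2}^2+11D^2$.

Finally, let $\eta=(1+4\Renc)\Gamma_{S,N}$. Theorem~\ref{th:main} gives $\ldec(\F)\le2q^2\Gamma_{S,N}\psi(\Renc)=2q^2\eta\Renc$, and \eqref{eq:surrogate} follows from \eqref{eq:split}. \qed

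\subsection{Proof of Corollary~\ref{cor:worst}}

Assumption~\ref{ass} implies
\begin{equation}\label{eq:scales}
N\lamd\dmax^2/\dmin^2\le B_1^2N^{-3\gamma_2},\qquad
\dmax^3\le B_2^3N^{-3\gamma_2}.
\end{equation}
Put $B=\max\{1,B_2(B_1^2+B_2^3)\}$ and $\rho_r=(r+1)N^{-\gamma_2}$. For all $r\ge0$ we then have $A_r\le B\rho_r^4$, and so
\begin{equation}\label{eq:W}
W(A_r)\le B\rho_r^3(1+\rho_r^4)^{1/4}\le B(\rho_r^3+\rho_r^4).
\end{equation}
Theorem~\ref{th:main} now gives \eqref{eq:worst} with $C_2=512B$. If $\rho_S\to0$, then \eqref{eq:W} also shows that the prescribed parameters are $\mathcal{O}(\rho_S^3)$. By \eqref{eq:enc}, $\Psi$ is bounded and $\mathcal{E}(\enc)=\mathcal{O}(\rho_S^3)$. Both terms in \eqref{eq:split} are therefore $\mathcal{O}(\rho_S^3)$. \qed

\subsection{Proof of Theorem~\ref{th:prob}}

Let $h=\dec-f\circ\enc$ as before, and fix $x\in\Omega$. List the workers in a fixed order of nondecreasing $|\beta_v-x|$. Continue the list with infinitely many fictitious workers, which also straggle independently with probability $p$. Let $T$ be the position of the second non-straggler in the list. Then $\Pr(T=t)=(t-1)(1-p)^2p^{t-2}$ for $t\ge2$, so
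\begin{equation}\label{eq:moment}
\mathbb{E}[T^3]\le(1-p)^2\sum_{t\ge2}(t+2)(t+1)t(t-1)p^{t-2}
=(1-p)^2\frac{d^4}{dp^4}\frac1{1-p}=\frac{24}{(1-p)^3}.
\end{equation}

If $T\le N$, then by \eqref{eq:near} applied to $\bm{\beta}$, an interval of length at most $T\dmax$ contains $x$ and two available points. Using \eqref{eq:local} with $j=1$, and then \eqref{eq:scales}, we find
\begin{equation}\label{eq:waiting}
\|h(x)\|^2\le\big(8T^2N\lamd\dmax^2/\dmin^2+16T^3\dmax^3\big)\Psi
\le8(B_1^2+2B_2^3)\,T^3N^{-3\gamma_2}\,\Psi.
\end{equation}
If $T>N$ and $\F\ne\emptyset$, then $|\F|=1$ and $T\dmax\ge(N+1)\dmax\ge2$, so \eqref{eq:waiting} follows from \eqref{eq:one}. Thus \eqref{eq:waiting} holds whenever $\F\ne\emptyset$. To finish, take expectations using \eqref{eq:moment}, sum over $x=\alpha_1,\ldots,\alpha_K$, and multiply by $2/K$. \qed

\begin{remark}
With at most $S\le N-2$ stragglers we have $T\le S+2$, so \eqref{eq:waiting} also gives the worst-case decoding rate. A single pair of workers thus suffices for both decoding rates. The choice among several pairs serves to make Theorem~\ref{th:main} valid for every $\lamd$.
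\end{remark}

\subsection{Proof of Corollary~\ref{cor:prob}}

The event $\F=\emptyset$ contributes $p^NK^{-1}\sum_k\|f(\mathbf{x}_k)\|^2$ to the expected loss, which is exponentially small. By \eqref{eq:split}, \eqref{eq:enc}, and Theorem~\ref{th:prob}, its complement contributes $\mathcal{O}(\eta+N^{-3\gamma_2})$.

To estimate the prescribed parameters, let $r=\lceil5\log_{1/p}N\rceil$. A union bound over the starting position of a run gives $\Pr(R_\F\ge r)\le Np^r\le N^{-4}$. Since $R_\F+1\le2N$, we get $\mathbb{E}[(R_\F+1)^i]\le r^i+16$ for $i=3,4$. By \eqref{eq:W},
\[
\Gamma_{p,N}=\mathcal{O}\big(r^3N^{-3\gamma_2}+r^4N^{-4\gamma_2}\big)
=\mathcal{O}\big(\log_{1/p}^3(N)N^{-3\gamma_2}\big),
\]
which proves the last assertion. \qed

\section{Conclusion and Future Directions}\label{sec:conclusion}

The straggler guarantees of \gcc{} follow from the minimizing property of the encoder and decoder, together with a chord estimate at a well-chosen pair of points. Working at one target point at a time also shows that independent straggling changes the bound on the expected decoding loss by only a constant factor. It would be interesting to know whether a local argument can likewise simplify the adversarial analysis of~\cite{adv}, where corrupted responses invalidate \eqref{eq:compare}.

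\appendices
\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:chord}}
Consider the chord
\[
c(x)=\frac{(b-x)h(a)+(x-a)h(b)}{b-a}.
\]
On $I$, both $\|c\|/L$ and $\|c'\|$ are at most $(\|h(a)\|+\|h(b)\|)/(b-a)$. The slope $c'$ is the average of $h'$ over $[a,b]$. Hence, on $I$, the Cauchy--Schwarz inequality gives
\[
\|h'-c'\|\le\int_I\|h''\|\le\sqrt{L}\,\|h''\|_{L^2}.
\]
Integrating from $a$, where $h$ and $c$ agree, gives $\|h-c\|\le L^{3/2}\|h''\|_{L^2}$ on $I$. Both claims follow from the triangle inequality. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}
Write $u=\enc$ and $\tau=\|u\|_{\mathcal{H}^2}^2$. From $g_i'=\langle\nabla f_i(u),u'\rangle$ we get $\|g'\|_{L^2}^2\le q^2\tau\le\Psi$. Since $\nabla f_i$ is $\mu_i$-Lipschitz, $g_i'$ is absolutely continuous, and the product rule gives
\[
|g_i''|\le\mu_i\|u'\|^2+q_i\|u''\|\quad\text{almost everywhere.}
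\]
The function $\|u'\|^2$ is at most its mean plus its total variation, so
\[
\max_\Omega\|u'\|^2\le\tfrac12\|u'\|_{L^2}^2+2\|u'\|_{L^2}\|u''\|_{L^2}\le2\tau.
\]
Therefore $\int_\Omega\|u'\|^4\le2\tau^2$. Squaring the bound on $g_i''$, integrating, and summing over $i$ yields $\|g''\|_{L^2}^2\le4\mu^2\tau^2+2q^2\tau\le2\Psi$. \qed

\end{document}
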